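# Random Adaptive Algorithms for Global Optimization of Brownian Motion: Thompson Sampling and the Power 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random algorithms that seek the maximum of a Brownian path from exact observations and update the distribution of the maximizer at every step. If each site is drawn from this distribution (Thompson sampling), the logarithm of the reciprocal error has order $n/\log n$ in probability. No algorithm has a better order, yet the mean error is $n^{-1+o(1)}$. We then consider algorithms that bisect a subinterval chosen with probability proportional to $p^\gamma\ell^{1-\gamma}$, where $\ell$ is its length, $p$ is the conditional probability that it contains the maximizer, and $0<\gamma\le1$. We find the exact logarithmic asymptotics, in probability, of their error and of its conditional mean. Within this family, $\gamma=2/3$ is the unique best power for the conditional mean error, which is then $\exp(-(1+o(1))\sqrt{n\log2})$. For Matérn-type priors in any dimension, we bound the error of Thompson sampling in probability by a stretched exponential.

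**Key words:** Global optimization, average performance, Brownian motion, Thompson sampling.

## 1. Introduction

This paper concerns random algorithms that look for the maximum of a Brownian path on the unit interval and revise their sampling distribution after every observation. Observations are exact. The error $\Delta_n$ is the global maximum minus the largest value seen in $n$ steps, and $\bar\Delta_n$ is its conditional mean given the observations.

Al-Mharmah and Calvin (1996) treated the case in which the distribution is never revised. They found that the asymptotically optimal density is proportional to the power $2/3$ of the density of the maximizer. This gains about two percent over the density of the maximizer itself, and both mean errors have order $n^{-1/2}$. Our purpose is to compare the two rules when they are applied afresh at every step. They then differ in order of magnitude, and their ranking depends on the criterion.

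Sampling from the conditional distribution of the maximizer is the rule of Thompson (1933). It has no parameters. We show that it makes $\log(1/\Delta_n)$ of order $n/\log n$ in probability, the best order possible, while $E\Delta_n=n^{-1+o(1)}$.

To obtain exact constants, we use a power $\gamma$ to select a subinterval and then observe its midpoint. For $\gamma=1$ we prove that, in probability,
$$\log\frac1{\Delta_n}\sim\frac{\log2}{4}\frac n{\log n},\qquad \log\frac1{\bar\Delta_n}\sim\log n .$$
For $0<\gamma<1$ both logarithms are asymptotic in probability to explicit multiples of $\sqrt n$, and $E\Delta_n$ decreases faster than every power of $n$. The constant for $\bar\Delta_n$ has its unique maximum at $\gamma=2/3$.

Ritter (1990) showed that non-adaptive algorithms cannot improve on the order $n^{-1/2}$. Calvin (2001) reported nearly exponential rates for an adaptive algorithm with a tuning sequence, and Calvin (2007) gave a lower bound $\exp(-cn/\log n)$ for all algorithms. Calvin, Hefter and Herzwurm (2017) attained every polynomial order in the mean. Grill, Valko and Munos (2018) attained error $\varepsilon$, with probability $1-\varepsilon$, from $O(\log^2(1/\varepsilon))$ observations on average.

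Thompson sampling with exact observations was studied by Wang et al. (2026) for a fixed function in a reproducing kernel Hilbert space, where their Matérn rates are polynomial. Iwazaki (2025) treats upper confidence bounds in that setting. De Freitas, Smola and Zoghi (2012) obtained faster rates for a branch-and-bound method under smooth priors. For finitely many noisy arms, Russo (2016) noted that the posterior under Thompson sampling converges only polynomially.

We use the equality in law of the next site and the maximizer, as do Russo and Van Roy (2014). We also count optimistic draws, an idea of Agrawal and Goyal (2013) and Abeille and Lazaric (2017).

Section 2 fixes the notation. Section 3 analyzes Thompson sampling, Section 4 finds the optimal power, Section 5 treats other priors, and Section 6 concludes.

## 2. Notation

Let $f$ be a standard Brownian motion on $[0,1]$, with maximum $f^*=f(t^*)$, and put $R=f^*-f$. The values $f(0)$ and $f(1)$ are known at the start. An *algorithm* chooses distinct sites $t_1,t_2,\ldots$ in $(0,1)$, with $t_{k+1}$ conditionally independent of $f$ given
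$$\mathcal F_k=\sigma\{f(1),\,t_i,\,f(t_i):i\le k\}.$$
Let $M_k$ be the largest value known at time $k$, and set $\Delta_k=f^*-M_k$ and $\bar\Delta_k=E(\Delta_k\mid\mathcal F_k)$.

The first $k$ sites divide $[0,1]$ into $k+1$ *gaps*. Let $I_k$ be the gap containing $t^*$ and $J_k$ the gap containing $t_{k+1}$. We say that step $k$ *splits* $J_k$. Put $p_k(I)=P(I_k=I\mid\mathcal F_k)$. We study the following algorithms.

* $\mathcal T$ draws $t_{k+1}$ from the conditional distribution of $t^*$ given $\mathcal F_k$.
* $\mathcal B_\gamma$, for $0<\gamma\le1$, observes the midpoint of a gap chosen with probability proportional to
$$w_k(I)=p_k(I)^\gamma|I|^{1-\gamma}.\tag{1}$$

For $\gamma=2/3$, (1) is the allocation among subintervals found in the proof of Theorem 3.1 of Al-Mharmah and Calvin (1996).

For an interval $I=[l,r]$ and $m\ge\max\{f(l),f(r)\}$, define
$$x_I(m)=\frac{2(m-f(l))(m-f(r))}{|I|},\qquad \rho_I=\frac{2\min_IR^2}{|I|},\qquad \omega_I=\frac{\max_If-\min_If}{\sqrt{|I|}},$$
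and write $x_I=x_I(f^*)$ and $s_I=|f(r)-f(l)|/\sqrt{|I|}$. Then $\rho_I\le\rho_Q$ when $Q\subset I$, and
$$\sqrt{\rho_I}\le\sqrt{x_I}\le\sqrt{\rho_I}+\sqrt2\,\omega_I.\tag{2}$$
If $I$ is a gap at time $k$, inspection of its endpoints gives
$$\sqrt{\rho_I}\le\sqrt{x_I(M_k)}+\Delta_k\sqrt{2/|I|},\qquad x_I\ge2\Delta_k^2/|I|.\tag{3}$$

Given $\mathcal F_k$, the path consists of independent Brownian bridges, and $\max_If$ exceeds $m$ with probability $e^{-x_I(m)}$. Thus $f^*$ has conditional distribution function $F_k(m)=\prod_I(1-e^{-x_I(m)})$ for $m\ge M_k$, and $U_k=F_k(f^*)$ is uniform on $(0,1)$. Since $p_k(I)\ge F_k(m)e^{-x_I(m)}$ for every $m\ge M_k$, we have
$$U_ke^{-x_I}\le p_k(I)\le e^{-x_I(M_k)},\qquad \sum_Ie^{-x_I}\le\log(1/U_k).\tag{4}$$
For every gap $I$ and every $u>0$,
$$\bar\Delta_k\ge u\,e^{-x_I(M_k+u)}\ge u\,e^{-x_I(f^*+u)}.\tag{5}$$
Let $b_k$ be the maximum over gaps of $|I|^{-1/2}$ times the uniform distance between $f$ and its chord on $I$. Then
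$$\Delta_k\le b_k\sqrt{|I_k|},\qquad P(b_k>v\mid\mathcal F_k)\le2(k+1)e^{-2v^2}.\tag{6}$$

A *cell* of level $j$ is a dyadic interval of length $2^{-j}$. A *block* of level $j$ is a union of two adjacent cells of level $j+1$, so every cell is a block. Let $A(y)$ be the Lebesgue measure of $\{R\le y\}$.

Positive constants $C,c$ may change from line to line and may depend on fixed parameters. Throughout, $n\ge3$, and "w.h.p." means with probability tending to one. For random variables, $\sim$ means that the ratio tends to one in probability.

## 3. Sampling from the Distribution of the Maximizer

An algorithm may spend a long time near a local maximum that is not global. Under $\mathcal T$ and $\mathcal B_1$, however, $I_k$ and $J_k$ are exchangeable, so $|J_k|\ge|I_k|$ with probability at least one half. Such a step almost always splits a gap on which $f$ comes close to $f^*$. The following lemmas show that these gaps are scarce.

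**LEMMA 3.1.** *For every algorithm there is an event $G_n$, of probability at least $1-Cn^{-2}$, on which the following hold for all $k\le n$.*

(a) $n^{-6}\sqrt{|I_k|}\le\Delta_k\le2\sqrt{|I_k|\log n}$.

(b) *$R\ge n^{-6}\sqrt{|I_k|}$ outside the interior of $I_k$, and $R\ge n^{-6}\sqrt{|I|}$ on every gap $I\ne I_k$.*

(c) *If the algorithm only bisects, then $\omega_I\le15\sqrt{\log n}$ for every gap.*

*Proof.* By (6) we may assume that $b_k\le2\sqrt{\log n}$ for all $k\le n$.

When $I$ is split, a part of relative length $u$ has slope at most $\sqrt u\,s_I+|N|$, where $N$ is the standard normal innovation at the new site. We may assume that $|f(1)|$ and all $n$ values of $|N|$ are at most $3\sqrt{\log n}$. Then $s_I\le3(n+1)\sqrt{\log n}$ in general, and $s_I\le11\sqrt{\log n}$ under bisection; compare Calvin, Hefter and Herzwurm (2017, Lemma 8). This proves (c).

Given $\mathcal F_k$, the variable $\max_If/\sqrt{|I|}$ has density $2(s_I^2+2x)^{1/2}e^{-x}\le2(s_I+1)$, where $x$ is the corresponding value of $x_I(\cdot)$. It is independent of the maximum outside the interior of $I$. The two maxima therefore differ by less than $n^{-6}\sqrt{|I|}$ with conditional probability at most $4(s_I+1)n^{-6}$. Summing over $k$ and $I$ proves (b), and (a) follows from (b) and (6). ∎

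The next lemma refines the count of near-optimal points in Grill, Valko and Munos (2018).

**LEMMA 3.2.** (a) *Let $\omega=\omega_{[0,1]}$. For $X\ge1$, measurable $\phi\ge0$, and $Q$ ranging over the blocks of any one level,*
$$E\sum_Q\phi(\omega_Q)1\{\rho_Q\le X\}\le C\,E[(X+\omega^2)\phi(\omega)].$$
(b) *For $y>0$ and integers $q\ge1$, we have $\|A(y)\|_q\le Cqy^2$.*

*Proof.* (a) If $Q=[l,r]$ has level $j$ and $\rho_Q\le X$, then $R\le y=(\sqrt X+\omega_Q)2^{-j/2}$ on $Q$. Hence $\max_{[0,l]}f-f(l)\le y$ and $\max_{[r,1]}f-f(r)\le y$. Given $\omega_Q$, independence of increments and the reflection principle bound the probability of these two events by
$$\frac{2y^2}{\sqrt{(l+2^{-j})(1-r+2^{-j})}}.$$
The reciprocals of the denominators sum to at most $C2^j$.

(b) Suppose that $R\le y$ at $v_1<\cdots<v_q$. On $[v_i,v_{i+1}]$ the path rises at most $y$ above its initial value and ends at most $y$ below it. For an interval of length $u$, reflection bounds this probability by $\min(1,Cy^3u^{-3/2})$, whose integral over $u$ is at most $Cy^2$. The two end pieces contribute at most $y^2/\sqrt{v_1(1-v_q)}$. With the spacings fixed, this has integral $\pi y^2$ over $v_1$. Thus $EA(y)^q\le q!(Cy^2)^q$. ∎

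**LEMMA 3.3.** *The following hold almost surely.*

(a) *$L^{-1}\sum_{0\le j<L}2^jA(\theta2^{-j/2})\to2\theta^2$, uniformly for $1\le\theta\le\sqrt2$.*

(b) *For some finite random $K$, all $y>0$ and all $0<\delta\le1/2$, the set $\{|R-y|\le\delta y\}$ has measure at most $K\delta y^2\log\log(3+1/y)$.*

(c) *Call $j$ good if $R(t^*+v)\le2^{-j/2}\max(1,2^jv)$ for $0\le v\le1-t^*$. The good integers have lower density at least a nonrandom $c>0$.*

*Proof.* After scaling, the two sides of $R$ at $t^*$ are independent Brownian meanders, independent of $t^*$ (Denisov 1984). The law of the meander is absolutely continuous with respect to that of the three-dimensional Bessel process (Imhof 1984). We may therefore assume that $R(t)=Y(t-t^*)$ for a two-sided Bessel process $Y$. For small $y$, $A(y)$ is then the total time that $Y$ spends below $y$.

By the Ray–Knight theorem, the occupation density of each side of $Y$ is a squared two-dimensional Bessel process started at zero (Revuz and Yor 1991, Chapter XI). The law of the iterated logarithm gives (b), and the total time below $y$ has mean $2y^2$.

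The scaling $Y\mapsto\sqrt2\,Y(\cdot/2)$ is ergodic. The ergodic theorem gives (a) for each $\theta$, and monotonicity in $\theta$ gives uniformity. It also gives (c), because the event that $Y(v)\le\max(1,v)$ for all $v\ge0$ has positive probability. ∎

**LEMMA 3.4.** *Under $\mathcal T$ or $\mathcal B_1$, for $j\ge0$ and $X\ge1$, the expected number of steps with $2^{-j-1}<|J_k|\le2^{-j}$ and $\rho_{J_k}\le X$ is at most $CX$.*

*Proof.* For $\mathcal B_1$ this follows from Lemma 3.2(a). For $\mathcal T$, let $u_k$ be the relative position of $t_{k+1}$ in $J_k$. We claim that
$$E[u_k(1-u_k)\mid\mathcal F_k,J_k,f]\ge c/(1+s_{J_k}^2).$$
The conditioning on $f$ has no effect. Given $\mathcal F_k$ and $J_k=I$, the site has the law of $t^*$ given $I_k=I$. This conditioning weights the law of $m=\max_If$ by a nondecreasing function. So $x=x_I(m)$ is stochastically larger than a unit exponential variable.

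Let $a$ and $b$ be the distances from $m$ to the endpoint values, divided by $\sqrt{|I|}$. Given $m$, the relative position has density $g_u(a)g_{1-u}(b)/g_1(a+b)$ (Shepp 1979). Here $g_u(a)=au^{-3/2}\varphi(a/\sqrt u)$, and $\varphi,\Phi$ are the normal density and distribution function. Laplace transforms give
$$\int_0^1u(1-u)g_u(a)g_{1-u}(b)\,du=ab\,(1-\Phi(a+b)).$$
Since $1-\Phi(v)\ge v\varphi(v)/(1+v^2)$, the mean of $u(1-u)$ is at least
$$\frac{ab}{1+(a+b)^2}=\frac{x/2}{1+s_I^2+2x}.$$
As $x\ge1$ with probability at least $1/e$, the claim follows.

Each gap to be counted lies in a block $Q$ of level $\max(j-1,0)$, with $|Q|<4|J_k|$, $\rho_Q\le X$ and $s_{J_k}\le2\omega_Q$. The pairs of points first separated by $t_{k+1}$ form a set of area $2u_k(1-u_k)|J_k|^2$. Over the steps with $J_k\subset Q$, these areas sum to at most $|Q|^2$. Given $f$, the expected number of counted steps inside $Q$ is therefore at most $C(1+\omega_Q^2)$. Now apply Lemma 3.2(a). ∎

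We can now give the first main result.

**THEOREM 3.1.** *Under $\mathcal T$ or $\mathcal B_1$,*
$$P(\Delta_n>\varepsilon)\le C\,\frac{\log n\,\log(1/\varepsilon)}n\qquad(0<\varepsilon\le1/n),\tag{7}$$
$$n^{-1-o(1)}\le E\Delta_n\le C(\log n)^{3/2}/n.\tag{8}$$
*Under $\mathcal B_1$ we also have $\log(1/\bar\Delta_n)\sim\log n$.*

*Proof. Upper bounds.* By (4), with probability at least $1-n^{-2}$ we have $x_{J_k}(M_k)\le4\log n$ for all $k<n$. If $G_n$ also holds, then (3) shows that $|J_k|\ge|I_k|$ implies $\rho_{J_k}\le25\log n$.

Let $\phi:[0,1]\to[0,1]$ be nondecreasing. The gaps $I_k$ decrease, so exchangeability and Lemma 3.4 give
$$nE\phi(|I_n|)\le2\sum_{k<n}E\big[\phi(|J_k|);\,|J_k|\ge|I_k|\big]\le C\log n\sum_{j\ge0}\phi(2^{-j})+\frac Cn.$$
Take $\phi(v)=1\{v>\varepsilon^2/(4\log n)\}$ and use Lemma 3.1(a) to obtain (7). Take $\phi(v)=\sqrt v$ to obtain the upper bound in (8), noting that $E[f^*;G_n^c]\le C/n$.

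*Lower bound for $\mathcal T$.* Fix $0<\eta<1/10$ and put $u=\eta/20$. For $t\in[1/\log n,2/\log n]$, let $P^t$ refer to the algorithm that sets $t_1=t$ and then follows $\mathcal T$. The preceding argument, without the term $k=0$, gives the upper bound in (8) uniformly in $t$.

The event
$$H=\Big\{-1\le f(1)\le0,\quad 1+2\eta\le\frac{2(f^*)^2}{t\log n}\le1+3\eta\Big\}$$
has probability at least some $c_\eta>0$. Choose a fixed $k_0$ such that $P^t(\Delta_{k_0}>u)\le c_\eta/4$ for all $t$, and let $I=[0,t]$. For $k\ge1$ we have $P^t(t_{k+1}\in I)=P(t^*\le t)\to0$. So for large $n$, with probability at least $c_\eta/2$, the event $H$ holds, $|f(t)|\le u$, $\Delta_{k_0}\le u$, and $I$ is still a gap at time $k_0$. In that case
$$(1+\eta)\log n\le x_I(m)\le(1+4\eta)\log n\qquad\text{for }|m-f^*|\le u.$$
By (4), given $f$ and $\mathcal F_{k_0}$, the gap $I$ is split by time $n$ with probability at most $n^{-\eta}$. If it is not, (5) gives $\bar\Delta_n\ge un^{-1-4\eta}$. Hence
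$$E^t[\Delta_n;\,-1\le f(1)\le0]\ge cn^{-1-4\eta}.$$
Under $\mathcal T$, given $f(1)=w\in[-1,0]$, the density of $t_1$ at $t\le1/2$ is
$$\frac2{\varphi(w)}\int_0^\infty g_t(m)g_{1-t}(m-w)\,dm\ge c\int_0^1mg_t(m)\,dm\ge c.$$
Integrating over $t$ gives $E\Delta_n\ge cn^{-1-4\eta}/\log n$.

*Lower bound for $\mathcal B_1$.* Take $\eta$ as before and fix $\theta>0$. Choose $\delta>0$ and then $k_0$ so that, with probability at least $1-\theta$, we have $\max R>2\delta$ and $\Delta_{k_0}\le u=\eta\delta/20$. We work on this event.

For large $n$, choose $j>k_0$ with $y=((1+2\eta)2^{-j-1}\log n)^{1/2}\in[\delta,2\delta]$. Let $Q$ be the first cell of level $j$ on which $R$ takes the value $y$. It has not been split by time $k_0$. W.h.p., $f$ oscillates by at most $u$ on every interval of length $(\log n)^{-1/2}$. Then $x_Q(M_k)\ge(1+\eta)\log n$ for $k\ge k_0$, so $Q$ is split by time $n$ with conditional probability at most $n^{-\eta}$.

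If it is not, $Q$ lies in a gap $I$. When $|I|\le(\log n)^{-1/2}$ we have $x_I(f^*+u)\le2(y+2u)^2/|Q|\le(1+4\eta)\log n$. Otherwise $x_I(f^*+u)=O_P(\sqrt{\log n})$. By (5), $\bar\Delta_n\ge un^{-1-4\eta}$ with probability at least $1-\theta-o(1)$. This proves the lower bound in (8). Together with the upper bound and Markov's inequality, it proves the last assertion. ∎

The order in (7) cannot be improved. This order of lower bound is due to Calvin (2007); we prove the form in probability that we need.

**THEOREM 3.2.** *There is a constant $C$ such that every algorithm satisfies $\Delta_n\ge\exp(-Cn/\log n)$ w.h.p. Consequently, under $\mathcal T$ or $\mathcal B_1$, the variables $n^{-1}\log n\,\log(1/\Delta_n)$ are bounded away from zero and infinity in probability.*

*Proof.* Work on $G_n\cap\{U_n\ge1/n\}$. Consider the intervals $D_j=t^*+[2^{-j-1},2^{-j}]$ for which $j$ is good, $2^{-j}\le1-t^*$ and $2^{-j-1}>|I_n|$.

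A gap $I=[l,r]$ that meets $D_j$ has $t^*\le l\le t^*+2^{-j}$. Goodness and Lemma 3.1(b) give
$$x_I\le2+2^{1-j}/|I|,\qquad |I|\le n^{12}2^{-j}.$$
By the second inequality, one gap meets at most $C\log n$ of the $D_j$. By (4), at most $\sqrt n\log n$ gaps have $x_I\le\frac12\log n$. By the first inequality, a $D_j$ that meets none of these gaps contains at least $c\log n$ sites in its interior.

There are thus at most $Cn/\log n$ intervals $D_j$. Lemma 3.3(c) gives $\log(1/|I_n|)\le Cn/\log n$ w.h.p., and Lemma 3.1(a) proves the first assertion. For the second, put $\varepsilon=\exp(-\theta n/\log n)$ in (7), with $\theta$ small. ∎

## 4. Optimal Power

Under $\mathcal B_\gamma$ all gaps are cells. Exactly $n$ cells have been split by time $n$, and every other cell lies in a gap. Write $i_k$ and $j_k$ for the levels of $I_k$ and $J_k$. On $G_n$,
$$\log(1/\Delta_n)=\tfrac12i_n\log2+O(\log n).\tag{9}$$
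Let $N_j(X)$ be the number of cells $Q$ of level $j$ with $\rho_Q\le X$.

**LEMMA 4.1.** (a) *For $X\ge1$ and $\eta>0$, the expected number of these cells with $\omega_Q>\eta\sqrt X$ is at most $C_\eta e^{-c\eta^2X}$, where $c$ is absolute.*

(b) *If $L,X\to\infty$ with $\log X=o(L)$, then $\sum_{j<L}N_j(X)\sim XL$.*

(c) *W.h.p., $\max_{j\le n}N_j(2\log n)\le C\log^2n$.*

*Proof.* Part (a) follows from Lemma 3.2(a) and the Gaussian tail of $\omega$. Let $N_j'$ be the number in (a), and put $y_j=\sqrt{X/2}\,2^{-j/2}$. Then
$$2^jA(y_j)\le N_j(X)\le2^jA((1+2\eta)y_j)+N_j'.$$
Write $\sqrt{X/2}=\theta2^{i/2}$ with $1\le\theta<\sqrt2$ and an integer $i=o(L)$. The terms $2^jA(y_j)$ with $j<i$ sum to at most $X$. By Lemma 3.3(a), those with $i\le j<L$ have sum asymptotic to $2^i\cdot2\theta^2L=XL$. The upper bounds likewise sum to $((1+2\eta)^2+o_P(1))XL$. This proves (b).

For (c), take $\eta$ large enough that $\sum_{j\le n}EN_j'\to0$, and apply Lemma 3.2(b) with $q=\lceil\log n\rceil$ and a union bound. ∎

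Approximation by step functions extends (b) as follows. If $\psi:[0,\infty)\to\mathbb R$ is nonincreasing and eventually negative, then as $z\to\infty$,
$$\sum_{j\ge0}N_j\big(z\psi(j/z)\big)=z^2\int_0^\infty\psi^++o_P(z^2).\tag{10}$$

**THEOREM 4.1.** *Under $\mathcal B_1$,*
$$\log\frac1{\Delta_n}\sim\frac{\log2}4\,\frac n{\log n}.$$

*Proof.* Realize step $k$ by drawing a conditionally independent copy $f_k$ of $f$ given $\mathcal F_k$, and letting $J_k$ contain its maximizer. Call the step *high* if $\max f_k>f^*$, and let $H_n$ count the high steps $k<n$.

Given $f$ and the past, a step is high with probability $1-U_k$. It is high with $J_k=I$ with probability at most $e^{-x_I}$. Hence, for $0<\eta\le1$,
$$E\,\#\{k<n:\ k\text{ is high},\ x_{J_k}>(1+\eta)\log n\}\le n^{1-\eta}.\tag{11}$$
On $G_n$, (3) and Lemma 3.1(a) show that
$$x_{J_k}=O(\log n)\quad\text{implies}\quad j_k\le i_k+O(\log n).\tag{12}$$
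By Theorem 3.2 and (9), $i_n\le Cn/\log n$ w.h.p. For fixed $a>0$, Lemma 4.1(b) and monotonicity in $L$ give
$$\sum_{j<L}N_j(a\log n)=aL\log n+o_P(n),\quad\text{uniformly for }L\le2Cn/\log n.\tag{13}$$

*Step 1. With $o_P(n)$ exceptions, high steps have $j_k<i_k-\log^2n$ and the other steps have $j_k>i_k+\log^2n$.*

Exchanging $f$ and $f_k$ interchanges the two kinds of exception, so their expected numbers are equal. Both numbers are at most $n$. It therefore suffices to treat high steps with $j_k\ge i_k-\log^2n$. By (11) and (12), we may assume that $x_{J_k}\le2\log n$ and $|j_k-i_k|\le\log^2n$.

On the event in Lemma 4.1(c), which depends only on $f$, there are at most $C\log^4n$ such gaps at each time. A high step selects one with $x_I>\sqrt{\log n}$ with conditional probability at most $C(\log^4n)e^{-\sqrt{\log n}}=o(1)$. The steps with $x_{J_k}\le\sqrt{\log n}$ split distinct cells of level $O(n/\log n)$. They number $o_P(n)$ by (2) and Lemma 4.1(b).

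*Step 2. $H_n=i_n\log n+o_P(n)$.*

The upper bound follows from (11)–(13), since $\eta$ is arbitrary.

For the lower bound, consider the cells $Q$ of level less than $i_n$ with $\rho_Q\le(1-\eta)\log n$. By (13) there are $(1-\eta)i_n\log n+o_P(n)$ of them. If such a cell has not been split, it lies in a gap $I\ne I_n$ with $\rho_I\le(1-\eta)\log n$. By (2), either $x_I\le(1-\eta/2)\log n$ or $\omega_I>\frac\eta6\sqrt{\log n}$. By (4) and Lemma 4.1(a), there are $O_P(n^{1-c})$ such gaps.

Lemma 3.1(b) gives $\rho_Q\ge2n^{-12}|I|/|Q|$, so $Q$ is within $C\log n$ levels of $I$. By Lemma 4.1(c), each such gap contains at most $C\log^3n$ of our cells. Thus all but $o_P(n)$ of them have been split.

A step that splits one of them has $x_{J_k}=O(\log n)$, by (2) and Lemma 3.1(c). By (12) and Step 1, all but $o_P(n)$ of these steps are high.

*Step 3. $H_n=n/2+o_P(n)$.*

Put $\xi_k=\operatorname{sign}(i_k-j_k)$. Then $E(\xi_k\mid\mathcal F_k)=0$, and Step 1 gives $2H_n=n+\sum_{k<n}\xi_k+o_P(n)$.

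Fix $0<v<v'<1$, and let $k=\lfloor vn\rfloor$ and $k'=\lfloor v'n\rfloor$. By orthogonality of martingale differences,
$$H_{k'}-H_k=\sum_{k\le m<k'}(1-U_m)+O_P(\sqrt n).$$
Each $U_m$ is uniform. By Markov's inequality, with probability at least $1-2\theta$, at least half of the summands exceed $\theta$. As $\theta>0$ is arbitrary, Step 2 at times $k$ and $k'$ shows that $i_{k'}-i_k>\log^2n$ w.h.p.

By Lemma 3.1(a,b), the best site at time $k'$ then lies inside $I_k$. So $\xi_k$ agrees w.h.p. with an $\mathcal F_{k'}$-measurable variable bounded by one, and $E\xi_k\xi_{k'}\to0$. Bounded convergence in $(v,v')$ gives $E(\sum_{k<n}\xi_k)^2=o(n^2)$, which completes Step 3.

Steps 2 and 3 give $i_n\sim n/(2\log n)$, and (9) finishes the proof. ∎

We turn to the powers below one.

**THEOREM 4.2.** *Let $0<\gamma<1$ and $\kappa=(1-\gamma)/\gamma$. Under $\mathcal B_\gamma$,*
$$\log\frac1{\Delta_n}\sim\sqrt{\frac{n\log2}{2\kappa}},\qquad \log\frac1{\bar\Delta_n}\sim\sqrt{c_\gamma n},\qquad c_\gamma=\min\Big\{2\kappa,\frac1{2\kappa}\Big\}\log2.\tag{14}$$
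*The constant $c_\gamma$ has its unique maximum, $\log2$, at $\gamma=2/3$. Moreover, $E\Delta_n\le C\exp(-cn^{\gamma/4})$.*

*Proof.* Put $\lambda=\kappa\log2$ and $z=\sqrt{2n/\lambda}$, and define $z_k$ by
$$Z_k=\sum_Iw_k(I)=2^{-(1-\gamma)z_k}.$$
Hölder's inequality gives $Z_k\le1$. The function $p^\gamma\ell^{1-\gamma}$ is concave and superadditive, and the conditional probability of a fixed interval is a martingale. Hence $Z_k$ is a supermartingale. A gap of level $j$ is chosen with probability
$$w_k(I)/Z_k=\big(p_k(I)e^{\lambda(z_k-j)}\big)^\gamma.\tag{15}$$

*Step 1. Preliminary bounds.* W.h.p., $G_n$ holds, $U_n\ge1/n$, and for all $k\le n$,
$$p_k(I_k)\ge n^{-3},\qquad w_k(J_k)\ge n^{-3}Z_k,\qquad Z_n\le n^2Z_k.$$
We work on this event through Step 4. By (4) and (15),
$$i_k\ge z_k-C\log n,\qquad z_k\le z_n+C\log n,\qquad 0\le x_{J_k}(M_k)\le\lambda(z_k-j_k)+C\log n.\tag{16}$$
Since $i_n=j_k+1$ for some $k<n$, it follows that $i_n=z_n+O(\log n)$. By (9), the first assertion of (14) amounts to $z_n\sim z$.

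*Step 2. Upper bound on $z_n$.* Let $0<a<a'$ be fixed and $n$ large. We claim:

(∗) If $z_n\ge a'z$, then for all $j$, every cell $Q$ of level $j$ with $\rho_Q\le\lambda(az-j)$ has been split.

Otherwise some gap $I$, of level $j'$, has $\rho_I\le\lambda(az-j')$. Then $x_I\le\lambda(az-j')+o(z)$ by (2) and Lemma 3.1(c). But (4) and (15) give $x_I\ge\lambda(z_n-j')-\log n$, a contradiction.

By (10), the cells in (∗) number $a^2n+o_P(n)$. Only $n$ cells have been split, so $z_n\le(1+o_P(1))z$.

*Step 3. Lower bound on $z_n$.* Call step $k$ *short* if $|J_k|<n^{-1/4}\Delta_k^2$. We first show that there are $o_P(n)$ short steps.

A short step has $j_k>i_k$, so $x_{J_k}(M_k)\le C\log n$ by (16). With Lemma 3.1(c), this gives $|f-M_k|\le C\sqrt{|J_k|\log n}$ on $J_k$. Thus
$$J_k\subset S_k=\{t:|R(t)-\Delta_k|\le n^{-1/9}\Delta_k\}.$$
Since $i_k\le n$, we have $\Delta_k\ge e^{-n}$. Lemmas 3.3(b) and 3.1(a) then show that w.h.p. $|S_k|\le n^{-1/10}|I_k|$ for all $k<n$.

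The set $S_k$ is determined by $\mathcal F_k$ and $f$. By Hölder's inequality, the gaps inside it have total weight at most $|S_k|^{1-\gamma}$. Therefore
$$P\big(J_k\subset S_k,\ |S_k|\le n^{-1/10}|I_k|\big)\le n^{-(1-\gamma)/10}\,E\frac{|I_k|^{1-\gamma}}{Z_k}\le n^{-(1-\gamma)/10},$$
because
$$E(|I_k|^{1-\gamma}\mid\mathcal F_k)=\sum_Ip_k(I)|I|^{1-\gamma}\le Z_k.\tag{17}$$
So there are $o_P(n)$ short steps.

Now let $0<a'<a<1$ and suppose that $z_n\le a'z$. By (3) and (16), a step that is not short satisfies
$$\rho_{J_k}\le x_{J_k}(M_k)+O(n^{3/8})\le\lambda(az-j_k).$$
By (10), there are at most $a^2n+o_P(n)$ such steps. There are $n$ steps in all, so $P(z_n\le a'z)\to0$. Hence $z_n\sim z$.

*Step 4. The conditional mean.* By (6), for large $n$,
$$\bar\Delta_n\le\sqrt n\sum_Ip_n(I)\sqrt{|I|}+e^{-n}.$$
By (15), a gap of level $j$ contributes to the sum at most
$$2^{-j/2-\kappa(z_n-j)^+}\le2^{-\min(\kappa,1/2)z_n}.$$
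Since $\min(\kappa,1/2)\,z\log2=\sqrt{c_\gamma n}$, this is the required upper bound on $\bar\Delta_n$.

Markov's inequality gives $\bar\Delta_n\ge\Delta_n/n$ w.h.p., which is the matching lower bound when $\kappa\ge1/2$.

When $\kappa<1/2$, fix $0<\eta<1/2$. By (∗), w.h.p. all cells with $\rho_Q\le\lambda((1-\eta^3)z-j)$ have been split. Add to these the cells with $j\le\eta z$ and $\rho_Q\le\lambda z$. By (10), the union has at least
$$\big((1-\eta^3)^2+\eta^2\big)n-o_P(n)$$
members, which exceeds $n$ w.h.p. So one of the added cells has not been split, and some gap $I$ has level at most $\eta z$ and $\rho_I\le\lambda z$.

With $u=\sqrt{|I|}$, Lemma 3.1(c) gives $x_I(f^*+u)\le\lambda z+o(z)$. Then (5) gives $\bar\Delta_n\ge2^{-(\kappa+\eta/2+o(1))z}$. This proves (14).

*Step 5. The unconditional mean.* Let $k<n$, and let $\ell$ be a conditional median of $|I_k|$. The gaps of length at least $\ell$ have total weight at least $\ell^{1-\gamma}/2$. The shorter gaps have total weight at most $(n\ell)^{1-\gamma}$. By conditional independence of $I_k$ and $J_k$,
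$$P(|J_k|\ge|I_k|\mid\mathcal F_k)\ge n^{\gamma-1}/6.$$

Let $q=\lfloor c_0n^{\gamma/4}\rfloor$, with $n$ large. Let $V_k\in\mathcal F_k$ be the event that $z_k\le q$ and all gaps have $s_I\le11\sqrt q$. Except with conditional probability $Cne^{-q}$, we have $b_k\le\sqrt q$ and $w_k(J_k)\ge e^{-q}Z_k$. On $V_k$, (4) and (15) then bound both $j_k$ and $x_{J_k}(M_k)$ by $Cq$. If also $|J_k|\ge|I_k|$, then (3) and (6) give
$$j_k\le C_1q\quad\text{and}\quad R\le C_1\sqrt{q|J_k|}\ \text{ on }J_k.$$
Let $Y_k$ be the indicator of this last event. Then $E(Y_k\mid\mathcal F_k)\ge n^{\gamma-1}/7$ on $V_k$. The split cells are distinct, so Lemma 3.2(b) gives
$$\Big\|\sum_{k<n}Y_k\Big\|_q\le\sum_{j\le C_1q}2^j\big\|A\big(C_1\sqrt{q2^{-j}}\big)\big\|_q\le Cq^3.$$

The dual form of Doob's maximal inequality states that $\|\sum E(Y_k\mid\mathcal F_k)\|_q\le q\|\sum Y_k\|_q$ for arbitrary nonnegative $Y_k$. Hence, if $c_0$ is small,
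$$P\Big(\bigcap_{k<n}V_k\Big)\le(Cq^4n^{-\gamma})^q\le e^{-q}.$$
As in Lemma 3.1, the slope condition fails before time $n$ with probability at most $Cne^{-q}$. Stopping $Z_k$ when $z_k$ first exceeds $q$ gives $EZ_n\le2^{-(1-\gamma)q}+Cne^{-q}$. Finally, (6) and (17) give $(E\Delta_n)^2\le Eb_n^2\,E|I_n|\le C(\log n)EZ_n$. ∎

The conditional mean is a function of the data, so it supplies a stopping rule. Let $\tau$ be the first time at which $\bar\Delta_n\le\varepsilon$. Then $E\Delta_\tau\le\varepsilon$, and for $0<\gamma<1$ we have $\tau\sim c_\gamma^{-1}\log^2(1/\varepsilon)$ as $\varepsilon\to0$. The upper bound on $\tau$ is immediate from (14). The lower bound also follows from (14), since $\bar\Delta_n$ is a supermartingale and so $P(\tau\le n,\ \bar\Delta_n>n\varepsilon)\le1/n$.

## 5. Other Priors

The exchangeability argument does not need the Markov property. Let $f$ now be the restriction to $[0,1]^d$ of a continuous centered stationary Gaussian field. Assume that its spectral density lies between two positive multiples of $(1+|\xi|)^{-2\nu-d}$, where $\nu>0$. This includes all Matérn priors. The maximizer is almost surely unique (Kim and Pollard 1990, Lemma 2.6). We run $\mathcal T$ with this prior and no initial observations.

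**THEOREM 5.1.** *Under these assumptions, for $0<\varepsilon\le1/n$,*
$$P(\Delta_n>\varepsilon)\le Cn^{-1}\log^{2+d/\nu}(1/\varepsilon).$$
*Thus $\log(1/\Delta_n)$ has at least the order $n^{\nu/(2\nu+d)}$ in probability.*

*Proof.* Put $\Lambda=\log(1/\varepsilon)$. Let $\mu_k$ and $\sigma_k$ be the conditional mean and standard deviation of $f$, and let $t_{k+1}$ maximize a conditionally independent copy $f_k$.

Conditioning does not increase the variances of increments, which are at most $C|t-t'|^{\min(\nu,1)}$. Use a union bound on a grid of mesh $\varepsilon^C$, and the Dudley and Borell inequalities between grid points. With $\beta=C\sqrt\Lambda$, this gives $|f-\mu_k|\le\beta\sigma_k+\varepsilon/8$ everywhere, with probability at least $1-\varepsilon$. The same holds for $f_k$. When both bounds hold,
$$R(t_{k+1})\le(f-f_k)(t^*)+(f_k-f)(t_{k+1})\le4\beta\max\{\sigma_k(t^*),\sigma_k(t_{k+1})\}+\varepsilon/2.$$
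The two standard deviations are exchangeable. With $\delta=\varepsilon/(8\beta)$, it follows that
$$nP(\Delta_n>\varepsilon)\le C+2E\,\#\{k<n:\ \sigma_k(t_{k+1})>\delta,\ R(t_{k+1})\le8\beta\sigma_k(t_{k+1})\}.$$
Divide these steps into $O(\Lambda)$ classes $s<\sigma_k(t_{k+1})\le2s$, with $s\ge\delta$. It suffices to bound the expected size of each class by $C\Lambda^{1+d/\nu}$. Put $y=16\beta s$.

Partition the domain into cubes of side $r\asymp\min\{1,(\Lambda s)^{1/\nu}\}$. We claim that the expected number of cubes meeting $\{R\le y\}$ is bounded. We may assume that $\Lambda s<1$. For a cube $Q$, take a rescaled smooth bump $\psi$ that equals $2y$ on $Q$ and vanishes outside the concentric cube $3Q$. The Cameron–Martin norm is equivalent to the Sobolev norm of order $\nu+d/2$, so $\|\psi\|\le Cyr^{-\nu}\le C/\sqrt\Lambda$.

If $Q$ meets $\{R\le y\}$, then $f+\psi$ is maximized in $3Q$. By the Cameron–Martin formula and Hölder's inequality, this has probability at most
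$$e^{\Lambda\|\psi\|^2/2}P(t^*\in3Q)^{1-1/\Lambda}.$$
The sum over $Q$ is at most $Cr^{-d/\Lambda}\le C$, as claimed.

Divide each cube into at most $C\Lambda^{d/\nu}$ cubes of side $h\le\min(1,cs^{1/\nu})$. Suppose that one of these contains $N$ sites of the class. The prior covariance matrix at these sites has determinant greater than $s^{2N}$, since the determinant is a product of successive conditional variances.

In the spectral representation of $f$, discard the frequencies above $1/h$ and replace the other exponentials by their Taylor polynomials of degree $\lfloor\nu\rfloor$. This puts every $f(t)$ in the small cube within $L^2$ distance $Ch^\nu$ of one space of dimension $D=D(d,\nu)$. For small $c$, the eigenvalues other than the $D$ largest therefore sum to at most $Ns^2/8$. If $N\ge2D$, the inequality of arithmetic and geometric means gives
$$s^{2N}\le(CN)^D(s^2/4)^{N-D}.$$
Hence $N\le C\Lambda$, which completes the proof. ∎

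## 6. Conclusions

For Brownian motion, repeated sampling from the distribution of the maximizer attains the best possible order of $\log(1/\Delta_n)$ in probability. Its mean error is nevertheless $n^{-1+o(1)}$, because it leaves long gaps unexplored once their conditional probability is below about $1/n$. Among the bisection algorithms, every power in $(0,1)$ removes this defect at the cost of a larger typical error.

The return of the power $2/3$ has an informal explanation. The algorithm $\mathcal B_\gamma$ reduces the values $p_k(I)|I|^\kappa$ to a common ceiling, while a gap contributes about $p_k(I)|I|^{1/2}$ to the conditional mean error. The two expressions agree exactly when $\gamma=2/3$.

We have proved the optimality of $2/3$ only within the family $\mathcal B_\gamma$ and for the conditional mean error. For $\gamma<1$ we have not determined the exact rate of $E\Delta_n$, which lies between $\exp(-C\sqrt n)$ and $C\exp(-cn^{\gamma/4})$. We also leave open whether $n^{-1}\log n\,\log(1/\Delta_n)$ converges under $\mathcal T$.
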